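# SGD Forgets Superposition: Dynamical Transitions without Bayesian Antecedents

Claude

*Autonomous unpublished manuscript*

## Abstract

From a study of the Toy Model of Superposition (TMS), Chen et al. (2023) proposed that the transitions of SGD training have counterparts in the Bayesian posterior, with both processes moving towards lower loss and higher complexity. We show that this fails in TMS itself. Our main theorem determines how many features SGD can keep in the long run. For every hidden dimension $r$, number of features, batch size and initialization, online SGD with a small constant step size and a bound on the weights almost surely ends up representing at most $2r+\delta$ features, where $\delta\to0$ with the step size. The value $2r$ is attained. The posterior, by contrast, can represent exponentially many features. We also compute the local learning coefficients of the $4$-gon and $4^+$-gon, which were left open. The observed transition $4^+\to5$ *lowers* the coefficient from $8$ to $7$, and only one of the eight transitions reported by Chen et al. has a Bayesian antecedent.

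## 1 Introduction

The Toy Model of Superposition (Elhage et al., 2022) stores $c$ features in $r<c$ dimensions, and it learns to do so in stages. For $r=2$, Chen et al. (2023) found that the same polygons describe both the plateaus of SGD and the phases of the posterior. Singular Learning Theory (SLT) says that, as data accumulate, the posterior trades a higher *local learning coefficient* $\lambda$ for a lower loss (Watanabe, 2009). Estimates of $\lambda$ along training suggested that SGD makes the same trade. This led to the **Bayesian antecedent hypothesis** (BAH): a transition $\alpha\to\beta$ met in training also occurs in the posterior at some sample size.

Our **first contribution** is to show that the two processes have different destinations, in every dimension (Section 5). The posterior settles on configurations in which many features interfere. SGD eventually abandons all such configurations, even if it starts at a global minimum. The best it can keep is $r$ antipodal pairs. The result concerns the actual discrete algorithm, at arbitrarily small step size, without label noise or weight decay.

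Our **second contribution** concerns the transitions seen in ordinary training runs. We compute exact learning coefficients at critical points where the loss is not analytic (Section 3.3). Passing from a square to a pentagon turns out to make the network *simpler* in the sense of SLT. Together with a criterion valid at all sample sizes (Section 4), this decides the BAH for each transition reported by Chen et al. (Section 5.2).

## 2 Related work

Theoretical work on TMS has concentrated on the loss and geometry of good solutions (Cowsik et al., 2024; Liu et al., 2025; Ivanitskiy et al., 2026). We ask which solutions SGD can retain.

Diffusion models relate the stationary law of SGD to a tempered posterior (Mandt et al., 2017; Hennick and De Baerdemacker, 2025). For smooth losses and nondegenerate noise, Azizian et al. (2024) prove a Gibbs-type law whose energy depends on the noise. In TMS the gradient noise vanishes at some parameters, and the outcome is different.

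It is known that such parameters can matter. SGD cannot leave certain sets of inactive ReLU networks (Cheridito et al., 2020), and strong noise makes simpler subnetworks locally attractive in a diffusion model (F. Chen et al., 2023). The closest result to ours is due to Shirokoff and Zaleski (2024). For objectives that are sums of functions of one coordinate, they split the state space into transient and absorbing parts, and they give an example with a transient global minimum. The reduction of transience to a deterministic control problem is classical (Meyn and Tweedie, 1993). Our work lies in solving that control problem for a network, with a sharp threshold.

Estimated learning coefficients have been seen to fall during some stages of transformer training (Hoogland et al., 2024), and sampling can underestimate exact coefficients (Sergeant-Perthuis et al., 2026). Our counterexample uses exact values, in the model that motivated the hypothesis.

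## 3 Toy Model of Superposition

### 3.1 The TMS potential

We use the high sparsity model of Chen et al. (2023). A parameter is $w=(W,b)$, with columns $W_1,\dots,W_c\in\mathbb R^r$ and $b\in\mathbb R^c$, and
$$f(x,w)=\operatorname{ReLU}(W^TWx+b).$$
The input is $x=\mu e_j$, with $j$ uniform in $\{1,\dots,c\}$ and $\mu$ uniform in $[0,1]$. We call it the input $(j,\mu)$. The sample loss is $\ell(w;x)=\frac12\|x-f(x,w)\|^2$ and the population loss is $L=2\,\mathbb E\ell$.

Write $l_i=\|W_i\|$, $g_{ij}=W_i\cdot W_j$ and $t_+=\max(t,0)$. We fix any $R\ge2$ and use the parameter space
$$\mathcal W=\{w:\ l_i\le R,\ |b_i|\le R^2\text{ for all }i\}.$$

On input $(j,\mu)$, neuron $i$ has preactivation $z_i=\mu g_{ij}+b_i$, and it *fires* if $z_i>0$. It is *live* if $l_i^2+b_i>0$ and *dead* if $l_i^2+b_i<0$. The TMS potential is
$$H=3cL=\sum_{i=1}^c h_i,\qquad h_i=3\sum_{j=1}^c\int_0^1\big(\mu\mathbf 1_{i=j}-(\mu g_{ij}+b_i)_+\big)^2d\mu .$$
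A perfect neuron has $h_i=0$, and one that never fires has $h_i=1$. We therefore measure the **number of represented features** by
$$N(w)=c-H(w)=\sum_i(1-h_i).$$
Expanding the squares gives three bounds for later use:
$$1-h_i\le3(l_i^2+b_i)_+,\qquad h_i\ge3(b_i-1)_+^2,\qquad N(0,b)\le\tfrac34. \tag{1}$$

### 3.2 Cross-polytopes and $k$-gons

Let $c\ge2r$. A **cross-polytope** is a parameter whose first $2r$ columns are $\pm u_1,\dots,\pm u_r$ for an orthonormal basis $(u_k)$, with zero biases. Its other columns vanish and have biases in $(-R^2,0)$. It has $N=2r$.

For $r=2$ we keep the names of Chen et al.

- The cross-polytope is the $4$-gon. The $5$-gon and $6$-gon are their critical regular polygons, whose biases are negative.
- Each superscript $+$ means that one zero column has bias $1/(2c)$.
- Each superscript $-$ means that one vertex of the square is dead, so that $l_i^2<-b_i$.

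### 3.3 Local learning coefficients

A *phase* $\alpha$ is a local minimizer $w_\alpha$ of $L$, together with a small closed ball $U_\alpha$ around it on which it minimizes $L$. Put
$$L_\alpha=L(w_\alpha),\qquad U_\alpha^\rho=\{w\in U_\alpha: L(w)\le L_\alpha+\rho\}.$$
The local learning coefficient is defined by $\operatorname{vol}U_\alpha^\rho=\rho^{\lambda_\alpha+o(1)}$ as $\rho\to0$ (Lau et al., 2023).

**Theorem 3.1.**

1. *A cross-polytope is a local minimizer with $\lambda=\frac12\big(rc+2r-\binom r2\big)$. In particular the $4$-gon has $\lambda=c+\frac32$.*
2. *For $r=2$ and $c=6$, the $4^+$-gon is a local minimizer with $\lambda=8$.*
3. *A $4$-gon with at least one $+$ and at least one $-$ is not a local minimizer.*

*Proof.* See Appendix A. ∎

The table shows the case $r=2$, $c=6$. Its last three rows, including local minimality, are results of Chen et al., who checked the Hessians by computer.

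| Phase | Loss $L$ | Features $N$ | Exact $\lambda$ | Estimate in Chen et al. |
|---|---|---|---|---|
| $4$ | 0.11111 | 4 | **7.5** | 5.30 |
| $4^+$ | 0.10417 | 4.125 | **8** | 5.76 |
| $5$ | 0.06874 | 4.76 | 7 | 7.71 |
| $5^+$ | 0.06180 | 4.89 | 8.5 | 9.91 |
| $6$ | 0.04819 | 5.13 | 8.5 | 9.03 |

The square is more complex than the pentagon for a simple reason. Its biases are zero, so any displacement of an unused column makes some neuron fire. The negative biases of the pentagon leave the unused columns free to move.

## 4 Bayesian Phase Transitions

Fix a continuous positive prior density $\varphi$ on $\mathcal W$. The posterior $\pi_n$ after $n$ samples has density proportional to $\varphi(w)\exp(-\sum_{t\le n}\ell(w;x_t))$. Its large sample behaviour follows from standard arguments.

**Proposition 4.1.** *Let $c\ge2r$ and $N^*=\max_{\mathcal W}N$. For each $\delta>0$, almost surely $\pi_n(N\ge N^*-\delta)\to1$. Moreover*
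$$N^*\ge2r+\frac{3(c-2r)}{4c}\qquad\text{and}\qquad N^*\ge c\Big(1-\frac{12\log c}{r}\Big).$$

Now let $\alpha,\beta$ be phases with $L_\beta<L_\alpha$. The free energy formula predicts a Bayesian transition $\alpha\to\beta$ when $\lambda_\beta>\lambda_\alpha$. That formula is asymptotic in $n$, so we use a version of the criterion that covers every sample size.

**Proposition 4.2.** *Almost surely, the following hold for all sufficiently small $\rho$.*

1. *If $\lambda_\beta>\lambda_\alpha$, then $\pi_n(U^\rho_\alpha)>\pi_n(U^\rho_\beta)$ for $n$ up to a constant multiple of $\log(1/\rho)$, and the inequality is reversed for all large $n$.*
2. *If $\lambda_\beta<\lambda_\alpha$, then $\pi_n(U^\rho_\alpha)<\pi_n(U^\rho_\beta)$ for every $n\ge0$.*

Both propositions are proved in Appendix B. In case 1 the transition $\alpha\to\beta$ has a Bayesian antecedent, and in case 2 it has none. Like the free energy formula, this compares the two singularities. It makes no claim at small $n$ about large regions that also contain other critical points.

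## 5 Dynamical Phase Transitions

We study SGD with step size $\eta$ and fresh batches of size $B$:
$$w_{t+1}=\Pi\Big(w_t-\frac\eta B\sum_{a=1}^B\nabla\ell(w_t;x_{t,a})\Big).$$
Here $\Pi$ is the projection onto $\mathcal W$. With the usual convention $\operatorname{ReLU}'(0)=0$, the gradient on input $(j,\mu)$ is
$$\partial_{b_i}\ell=\varepsilon_i,\qquad \partial_{W_i}\ell=\mu\varepsilon_iW_j+\mathbf 1_{i=j}\,\mu\sum_k\varepsilon_kW_k,\qquad \varepsilon_i=(z_i-\mu\mathbf 1_{i=j})\mathbf 1_{z_i>0}. \tag{2}$$
For $\eta\le1$ the biases stay in range automatically. Thus $\Pi$ only shortens columns longer than $R$, as in a max-norm constraint.

### 5.1 The long-run capacity of SGD

**Theorem 5.1.** *For all $r,c\ge1$, $R\ge2$ and $\delta>0$ there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ and $B\ge1$ there is an integer $k$ such that, from every initialization in $\mathcal W$,*
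$$\mathbb P\Big(\#\{t:N(w_t)\ge2r+\delta\}>km\Big)\le(1-1/k)^m\qquad(m\ge1).$$
*In particular $\limsup_t N(w_t)\le2r+\delta$ almost surely, and every stationary law of SGD gives mass zero to $\{N\ge2r+\delta\}$.*

The threshold cannot be lowered.

**Theorem 5.2.** *Let $c\ge2r$ and let $\eta$ be small enough. As the initialization approaches a given cross-polytope, the probability that SGD converges to a cross-polytope tends to one.*

*Proofs.* See Appendices C–F for Theorem 5.1 and Appendix G for Theorem 5.2. ∎

For example, let $r$ be large and $c=\lfloor e^{r/120}\rfloor$. The posterior learns about $90\%$ of the features or more, while SGD keeps an exponentially small fraction of them.

The idea behind Theorem 5.1 is that a surplus feature can be used to destroy all the others. At most $2r$ nonzero vectors in $\mathbb R^r$ have pairwise nonpositive inner products (Rankin, 1955). With more than $2r$ features there is always an acute pair, and suitable inputs shorten such pairs until a column vanishes. The neuron released in this way can be regrown parallel to another column and made to cancel it.

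We deduce that from every parameter with $N\ge2r+\delta$, some sequence of inputs kills the whole network. Each visit to that region therefore carries a fixed risk of being the last. Total collapse is only a device of the proof. A run may instead settle at a cross-polytope, where the risk is absent.

### 5.2 Consequences for the Bayesian antecedent hypothesis

For $r=2$ and $c=6$, Chen et al. observed eight transitions:
$$4^{++---}\to4^{+--}\to4^-,\qquad 4^{+---}\to4^{--},$$
$$4^{++--}\to4^{+-}\to4,\qquad 4^{++-}\to4^+\to5\to5^+.$$

**Corollary 5.3.** *Of these, only $5\to5^+$ has a Bayesian antecedent. The transition $4^+\to5$ joins two phases and strictly lowers both the loss and the local learning coefficient. The other six start at points that are not phases.*

*Proof.* Combine Theorem 3.1, the table and Proposition 4.2. ∎

The numerical test used by Chen et al. agrees once the exact coefficient is inserted. For $4^+\to5$ they solve
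$$-0.03543\,n+\Delta\lambda\log n+1.6207=0$$
with $\Delta\lambda=2$, and predict a transition at $n\approx380$. With the correct value $\Delta\lambda=-1$, the left side is negative for all $n\ge5$.

Theorem 5.1 gives a second failure, which needs no experimental input. For small $\eta$, a run that reaches the $5$-gon, $5^+$-gon or $6$-gon almost surely leaves it for good, and ends with loss higher than all three. The posterior as $n\to\infty$ does the opposite.

## 6 Conclusion

In the high sparsity TMS, SGD and the posterior visit the same polygons but follow different rules. SGD can lower the loss and the learning coefficient together. In the long run it keeps only $2r$ features, and superposition beyond antipodal pairs is transient.

The constant $k$ in Theorem 5.1 comes from compactness, and we have not estimated it. We expect lifetimes exponential in $B/\eta$, which would be consistent with the pentagons seen in finite runs. The theorem also relies on a constant step size, fresh samples and inputs with one active feature. Decaying step sizes and denser inputs remain open.

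## Appendix A. Derivation of the learning coefficients

### A.1 Cross-polytopes

Let $D(w)$ be the squared distance from $(W,b_1,\dots,b_{2r})$ to the $O(r)$-orbit of its value at a cross-polytope. For $i\le2r$ put $a_i=l_i^2-1$, $p_i=a_i+\frac32b_i$ and
$$Q_i=p_i^2+\tfrac34b_i^2+3\sum_{j\ne i}\int_0^1(\mu g_{ij}+b_i)_+^2\,d\mu .$$
The first two terms equal $3\int_0^1(\mu a_i+b_i)^2d\mu$. Neuron $i$ fails to fire on its own input only when $\mu=O(|b_i|)$, so $h_i=Q_i+O(D^{3/2})$.

Cauchy–Schwarz against the functions $\mu$ and $(\mu-\frac12)_+$ gives
$$3\int_0^1(\mu g+b)_+^2d\mu\ \ge\ \max\Big\{\big(g+\tfrac32b\big)_+^2,\ \tfrac{25}{32}\big(g+\tfrac65b\big)_+^2\Big\}. \tag{3}$$
Hence $Q_i\asymp a_i^2+b_i^2+\sum_{j\ne i}(g_{ij})_+^2$.

**Lemma A.1.** *For small $D$ we have $\sum_{i\le2r}Q_i\asymp D$.*

*Proof.* The upper bound is immediate. For the lower bound, consider a perturbation $\Delta$ of the columns such that, to first order, every $a_i$ vanishes and no $g_{ij}$ with $i\le2r$, $j\ne i$ becomes positive. By compactness of the unit sphere normal to the orbit, it suffices to show that $\Delta$ is tangent to the orbit.

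The perturbation of a zero column has nonpositive inner product with every $\pm u_k$, so it vanishes. Let $\Delta_{s,k}$ perturb the column $su_k$, where $s=\pm1$. The condition on $a_i$ gives $\Delta_{s,k}\cdot u_k=0$. For $k\ne m$, the four numbers
$$t\,\Delta_{s,k}\cdot u_m+s\,\Delta_{t,m}\cdot u_k\qquad(s,t=\pm1)$$
are nonpositive and sum to zero, so all vanish. Thus $s\Delta_{s,k}\cdot u_m$ is independent of $s$ and antisymmetric in $(k,m)$. So $\Delta$ is an infinitesimal rotation. ∎

Near a cross-polytope $h_i=1$ for $i>2r$, so $H-(c-2r)\asymp D$. The manifold $\{D=0\}$ has codimension $rc+2r-\binom r2$. This proves Theorem 3.1(1).

### A.2 The $4^+$-gon

Rotate so that the nearest square is $(W_1,\dots,W_4)=(u_1,u_2,-u_1,-u_2)$. Write $v=W_5$, $b_5=\frac1{12}+\zeta$ and $S=\sum_{j\ne5}W_j$. Throughout this subsection we omit from $H$ terms of order $(D+\zeta^2)^{3/2}$.

Neuron $6$ never fires and neuron $5$ always fires, so
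$$h_5=\sum_{j\ne5}g_{5j}^2+3b_5\,v\cdot S+(1-\|v\|^2)^2-3(1-\|v\|^2)b_5+18b_5^2 .$$
To second order $\sum_{j\ne5}g_{5j}^2=2\|v\|^2$. Therefore
$$H-\tfrac{15}8=18\zeta^2+P_1+P_2,\qquad P_k=Q_k+Q_{k+2}+\tfrac14v_k^2+\tfrac14v_kS_k,$$
where $v_k$ and $S_k$ are the coordinates along $u_k$.

We bound $P_1$, assuming by symmetry that $v_1\ge0$. To first order, $g_{15}=v_1$ and
$$S_1=\tfrac12a_1-T,\qquad T=\tfrac12a_3+g_{32}+g_{34}+g_{36}.$$
We have
$$T\le\tfrac12p_3+\sum_{j=2,4,6}\big(g_{3j}+\tfrac65b_3\big)_+-\tfrac{87}{20}b_3 .$$
By the second bound in (3) and Cauchy–Schwarz,
$$T_+^2\le\Big(\tfrac14+\tfrac{96}{25}+\tfrac43\big(\tfrac{87}{20}\big)^2\Big)Q_3\le30\,Q_3,\qquad\text{so}\qquad\tfrac14v_1T\le\tfrac12v_1^2+\tfrac{15}{16}Q_3 .$$

Next use the first bound in (3) and $t_+^2\ge\frac23v_1t-\frac19v_1^2$. They give $Q_1\ge p_1^2+\frac34b_1^2+v_1b_1+\frac59v_1^2$. Minimizing over $p_1$ and $b_1$,
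$$Q_1+\tfrac2{15}v_1a_1\ge\big(\tfrac59-\tfrac1{225}-\tfrac{16}{75}\big)v_1^2,\qquad\text{that is,}\qquad\tfrac{15}{16}Q_1+\tfrac18v_1a_1\ge\tfrac{19}{60}v_1^2 .$$

Combining the two estimates gives $P_1\ge\frac1{16}(Q_1+Q_3)+\frac1{15}v_1^2$, and likewise for $P_2$. By Lemma A.1, $H-\frac{15}8\asymp D+\zeta^2$. The codimension is $15+1=16$, so $\lambda=8$. This proves Theorem 3.1(2).

### A.3 Squares with a dead vertex and a positive bias

Changing the length of the dead vertex slightly does not alter $H$, but it alters $S=\sum_jW_j$. So there are arbitrarily close parameters with the same loss and $S\ne0$. At such a parameter, take a zero column $p$ with $b_p>0$ and set $W_p=-tS$. Then $h_p$ changes by $-3b_pt\|S\|^2+O(t^2)$, and every other $h_i$ changes by $O(t^2)$. The loss decreases for small $t>0$, which proves Theorem 3.1(3).

## Appendix B. The posterior

The sample loss is bounded and Lipschitz on the compact set $\mathcal W$, so the uniform law of large numbers applies. For each $\gamma>0$ there is almost surely a finite $M$ with
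$$\Big|\sum_{t\le n}\ell(w;x_t)-\tfrac n2L(w)\Big|\le\gamma n+M\qquad\text{for all }n\text{ and }w. \tag{4}$$

*Proof of Proposition 4.1.* The set $\{N>N^*-\delta/2\}$ has positive prior mass. By (4) with small $\gamma$, its posterior mass exceeds that of $\{N<N^*-\delta\}$ by a factor exponential in $n$.

For the first bound on $N^*$, give each zero column of a cross-polytope the bias $1/(2c)$. For the second, let $\theta=2\sqrt{(\log c)/r}$. We may assume $\theta<1$. Two independent uniform unit vectors have inner product above $\theta$ with probability at most $e^{-r\theta^2/2}=c^{-2}$ (Ball, 1997). Hence there are $c$ unit columns with $g_{ij}\le\theta$ for all $i\ne j$. Taking $b_i=-\theta$ gives $h_i\le3\theta^2$. ∎

*Proof of Proposition 4.2.* Let $d=L_\alpha-L_\beta$. Use (4) with $\gamma=d/8$, and take $\rho\le d/4$. For every $n\ge0$,
$$\frac{nd}8-2M\ \le\ \log\frac{\pi_n(U_\beta^\rho)}{\pi_n(U_\alpha^\rho)}-\log\frac{\pi_0(U_\beta^\rho)}{\pi_0(U_\alpha^\rho)}\ \le\ nd+2M .$$
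The prior log-ratio is $(\lambda_\alpha-\lambda_\beta+o(1))\log(1/\rho)$. Both claims follow. ∎

## Appendix C. From SGD to a control problem

In Appendices C–F we assume $\delta\le1$ and $\eta\le1/(8cR^2)$. Let $\mathcal D\subset\mathcal W$ be the relatively open set where every neuron is dead. By (1), $N\le0$ on $\mathcal D$.

**Lemma C.1.** *SGD never leaves $\mathcal D$.*

*Proof.* On $\mathcal D$ all biases are negative and no neuron fires on its own input. So $\varepsilon_i\ge0$ and $\mu g_{ij}\varepsilon_i\ge\varepsilon_i^2$. By (2), a single-sample step raises no bias. It changes $l_i^2$ by at most $-(2\eta-\eta^2R^2)\varepsilon_i^2$ for $i\ne j$, and $l_j^2$ by at most $-(2\eta-\eta^2cR^2)\|\varepsilon\|^2$. Both quantities are nonpositive. Averaging over a batch and projecting cannot lengthen a column either. ∎

A *successor* of $w$ under the input $(j,\mu)$ is $\Pi(w-\eta\nabla\ell)$, computed from (2). The gradient is discontinuous only at a *tie* $z_j=0$, where we allow any value $\varepsilon_j\in[-\mu,0]$.

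A closed set $\Lambda\subseteq\mathcal W$ is **invariant** if each of its points has a successor in $\Lambda$ under every input. To *present* an input is to pass to such a successor.

**Theorem C.2.** *There is $\eta_0(r,c,R,\delta)>0$ such that, for $\eta\le\eta_0$, every invariant set that meets $\{N\ge2r+\delta\}$ also meets $\mathcal D$.*

This is proved in Appendices D–F.

*Proof of Theorem 5.1 from Theorem C.2.* Let $F_k(w)$ be the probability that SGD started at $w$ lies in $\mathcal D$ at time $k$. By Lemma C.1 it is nondecreasing in $k$. So the compact sets $\Lambda_k=\overline{\{F_k<1/k\}}$ decrease. Their intersection $\Lambda$ misses the open set $\mathcal D$.

We claim that $\Lambda$ is invariant. Fix $w\in\Lambda$ and $(j,\mu)$. Let $\theta_k>0$ be the probability that every sample in a batch is some $(j,\mu')$ with $|\mu'-\mu|<1/k$. Since $w\in\Lambda_{k'}$ for arbitrarily large $k'$, there is $w^k$ within $1/k$ of $w$ with $F_{k+1}(w^k)<\theta_k/k$. By the Markov property, one of these batches takes $w^k$ to a point $v^k$ with $F_k(v^k)<1/k$. Any limit point of $(v^k)$ lies in $\Lambda$ and is a successor of $w$. This proves the claim.

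By Theorem C.2, the compact set $\{N\ge2r+\delta\}$ misses $\Lambda$. It therefore misses some $\Lambda_k$, so $F_k\ge1/k$ on it. If SGD visits this set more than $km$ times, it survives $m$ successive periods of length $k$ that each start there. By the strong Markov property, this has probability at most $(1-1/k)^m$. ∎

## Appendix D. Moves within an invariant set

Fix an invariant set $\Lambda$. In this appendix, implied constants may depend on $\eta$ and on the starting point. We use two observations repeatedly.

**Clearing.** An input with $\mu=0$ multiplies positive biases by $1-\eta$ and changes nothing else. Since $\Lambda$ is closed, we may replace all positive biases by zero.

**Bystanders.** Consider any sequence of inputs with $\mu\le s$. Suppose that $b_k\le0$ and that feature $k$ is never presented. Then $0\le\varepsilon_k\le(sR^2+b_k)_+$, so $b_k$ falls by at most $sR^2$ in total. Thus $\eta\sum\varepsilon_k\le sR^2$. By (2), the errors of neuron $k$ move the columns by $O(s^2)$ in total, however long the sequence is.

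In the next three lemmas we start from $w\in\Lambda$ with $b\le0$. Coordinates that are not mentioned stay unchanged.

**Lemma D.1 (stretch).** *If $b_i=0$ and $0<l_i<1$, then $W_i$ may be rescaled to any length in $[l_i,1]$ without leaving $\Lambda$.*

*Proof.* Alternately present $(i,s)$ and clear. Up to bystander terms, each round multiplies $W_i$ by $1+2\eta s^2(1-l_i^2)$ and returns $b_i$ to zero. Stop on passing a prescribed length below $1$, and let $s\to0$. Length $1$ follows because $\Lambda$ is closed. ∎

**Lemma D.2 (shrink).** *Suppose $b_i=0$, $j\ne i$, and $g=W_i\cdot W_j>0$. Keeping the number $g$ fixed, the flow*
$$\dot W_i=-W_j+4\eta g\,W_i,\qquad \dot W_j=-W_i \tag{5}$$
*stays in $\Lambda$ as long as $|W_i\cdot W_j-g|<g/4$. Both lengths strictly decrease during this time.*

*Proof.* The last claim follows from $8\eta R^2\le1$.

*Reduction to $b_j<0$.* Present $(i,\mu_t)$ for $t=0,1,\dots$, where $\mu_t=\sigma(1-\eta/(2R^2))^t$ and $\sigma$ is small. After the first step $b_j<0$.

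Neuron $i$ fires at every step. Indeed, after step $t$ we have $\mu_tl_i^2+b_i\ge\eta\mu_t-O(\sigma\mu_t^2)$, and replacing $\mu_t$ by $\mu_{t+1}$ costs at most $\eta\mu_t/2$. So in the limit $b_i\ge0$. The biases have moved by $O(\sigma)$ and the columns by $O(\sigma^2)$.

After clearing, we obtain points of $\Lambda$ arbitrarily close to $w$ with $b\le0$, $b_i=0$ and $b_j<0$. By continuous dependence on initial data, it suffices to treat such a point.

*The case $b_j<0$.* Take $s<|b_j|/R^2$, and put $\nu=2\eta gs\le s$. Fix $m$ with $(1-\eta)^m\le\frac18$. Repeat the following cycle: present $(i,\nu)$ $m$ times, then present $(j,s)$ once. Neuron $j$ never fires, and all neurons other than $i,j$ are bystanders.

We claim that $z=\nu l_i^2+b_i$ stays positive. While it does, $-\nu R^2<b_i\le\nu$, so $|b_i|\le gs/4$. Each input $(i,\nu)$ sends $z$ to $(1-\eta)z+\eta\nu+O(s^3)$. After $m$ of them, $z\ge\frac78\nu-O(s^3)$. The input $(j,s)$ then has
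$$\varepsilon_i=sW_i\cdot W_j+b_i\in[\tfrac12gs,\tfrac32gs],$$
so it lowers $z$ by at most $\frac34\nu+O(s^3)$. This proves the claim.

Advance a clock by $\Delta\tau=\eta s\varepsilon_i\asymp s^2$ at each input $(j,s)$. Up to bystander terms, that input has the effect
$$\Delta W_i=-W_j\Delta\tau,\qquad\Delta W_j=-W_i\Delta\tau,\qquad\Delta b_i=-\Delta\tau/s,$$
and an input $(i,\nu)$ has $\Delta W_i=2\nu W_i\,\Delta b_i$. Since $b_i=O(s)$ throughout, the partial sums of $2\nu\Delta b_i$ over the inputs $(i,\nu)$ equal $4\eta g\tau+O(s^2)$.

Summation by parts shows that the columns satisfy the integral form of (5) up to $O(s^2)$. Both lengths decrease at a positive rate, so $\Pi$ can act only while $\tau=O(s^2)$, with total effect $O(s^2)$. Let $s\to0$ and apply Gronwall's inequality. ∎

Call neuron $p$ *blank* if $W_p=0$ and $b_p=0$. Call it *spare* if it is blank and also $(W,b+\eta e_p)\in\Lambda$.

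**Lemma D.3 (spare neurons).**

1. *A blank neuron $p$ is spare if $w$ is a limit of points of $\Lambda$ at which $p$ is live.*
2. *If some $i$ has $b_i=0$ and $0<l_i<1$, then every blank neuron is spare.*
3. *(Regrow.) If $p$ is spare, then $W_p$ may be replaced, without leaving $\Lambda$, by any $v\in-\operatorname{cone}(W_1,\dots,W_c)$ with $0<\|v\|<1$.*

*Proof.* (1) Present $(p,1)$ at the approximating points. Then $\varepsilon_p\to-1$, and all other errors tend to zero.

(2) Present $(i,\sigma)$. Now $b_i$ is the only positive bias, and $p$ is still blank. Then present $(p,\sigma)$. However the tie is resolved, we get $W_p=-\eta\sigma b_iW_i\ne0$ and $b_p\ge0$. So $p$ is live. Let $\sigma\to0$ and apply (1).

(3) Write $v=-\sum_{n=0}^{m}\alpha_nW_{k_n}$ with $\alpha_n>0$ and $k_n\ne p$. Starting from $(W,b+\eta e_p)$, present $(k_n,\sigma\alpha_n(1-\eta)^{-n})$ for $n=0,\dots,m$. At step $n$ we have $\varepsilon_p=\eta(1-\eta)^n+O(\sigma)$. At the end $W_p=\eta^2\sigma v+O(\sigma^2)$ and $b_p>0$, while all other coordinates have moved by $O(\sigma)$. Clear, stretch $W_p$ to length $\|v\|$, and let $\sigma\to0$. ∎

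## Appendix E. Removing the biases

The moves above need neurons with zero bias. We now bring the biases to zero while keeping more than $2r$ neurons available. The first step uses the fact that training on inputs scaled by $s$ scales the biases by $s$.

**Lemma E.1.** *Given $s_0\in(0,1]$, there is $\eta_0(r,c,R,\delta,s_0)>0$ such that, for $\eta\le\eta_0$, every nonempty invariant set satisfies*
$$\min_\Lambda H(W,b/s_0)\le\min_\Lambda H(W,b)+\delta/2 .$$

*Proof.* Constants $C$ depend only on $r,c,R,s_0$. Let $G=(G_W,G_b)=\mathbb E\nabla\ell$. For $y\ge0$, the function $\frac12(y-z_+)^2$ is the sum of the concave function $-yz_+$ and a function with Lipschitz derivative. Hence, on the bounded region in use,
$$H(v')\le H(v)+6c\,\langle G(v),v'-v\rangle+C\|v'-v\|^2 . \tag{6}$$

We remove the effect of $\Pi$ by flattening the boundary. For $\gamma\in(0,1)$, choose a smooth $\xi$ with $0\le\xi'\le1$, equal to the identity on $[0,R-\gamma]$ and constant on $[R,\infty)$. Let $\chi$ act on each column by $u\mapsto\xi(\|u\|)u/\|u\|$. Then $\chi\circ\Pi=\chi$, and the derivative $\chi'$ is symmetric with $0\preceq\chi'\preceq I$. On $\mathcal W$, the map $\chi$ moves each column by at most $\gamma$. For $s\in[s_0,1]$ set
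$$m(s)=\min_{w\in\Lambda}H(\chi(W),b/s).$$

Let $w$ attain this minimum, and put $v=(\chi(W),b/s)$ and $\tilde v=(W,b/s)$. Only columns of length at least $1$ differ between $v$ and $\tilde v$. So the threshold at which each neuron fires on its own input differs by $O(\gamma)$, and $\|G(v)-G(\tilde v)\|\le C\gamma$.

Present $(j,s\mu)$ at $w$. The errors are $s$ times those of the input $(j,\mu)$ at $\tilde v$. Therefore $v$ changes by
$$-\eta\big(s^2\chi'\,\nabla_W\ell(\tilde v),\ \nabla_b\ell(\tilde v)\big)+O_\gamma(\eta^2).$$
By minimality, $H$ does not decrease. Insert this into (6) and average over $(j,\mu)$. Ties have positive probability only if $j$ is blank. In that case they affect only $b_j$, and the corresponding entry of $G(v)$ is zero. We obtain
$$s^2\langle G_W(v),\chi'G_W(\tilde v)\rangle+\langle G_b(v),G_b(\tilde v)\rangle\le C_\gamma\eta .$$
Since $\chi'\succeq0$, this gives $\|G_b(v)\|^2\le C\gamma$ once $\eta$ is small in terms of $\gamma$.

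Using the same $w$ as a competitor for $m(s')$, (6) now gives
$$m(s')\le m(s)+C\sqrt\gamma\,|s-s'|+C|s-s'|^2 .$$
Summing over finer and finer partitions of $[s_0,1]$ yields $m(s_0)\le m(1)+C\sqrt\gamma$. Removing $\chi$ costs at most $C\gamma$. Choose $\gamma$ small, and then $\eta_0$. ∎

**Lemma E.2.** *There is $s_0=s_0(r,c,R,\delta)>0$, independent of $\eta$, with the following property. Suppose an invariant set $\Lambda$ contains a point with $N(W,b/s_0)\ge2r+\delta/2$. Then it contains a point with $b\le0$ and $W\ne0$ at which more than $2r$ neurons have zero bias and either have a nonzero column or are spare.*

*Proof.* Constants $C$ depend only on $r,c,R,\delta$. Put $\kappa=\delta/(12cR)$ and $a=Rs_0$. Let $A$ be the set of neurons with $1-h_i\ge\delta/(2c)$ at $(W,b/s_0)$. Then $|A|>2r$, and (1) gives
$$s_0l_i^2+b_i\ge2\kappa a\quad(i\in A),\qquad b_k\le(1+\sqrt c)\,s_0\quad(\text{all }k).$$
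Also $\|W\|\ge1/C$. This holds because $N(0,\cdot)\le\frac34$, and $N$ is Lipschitz in $W$ uniformly over biases at most $1+\sqrt c$.

Call $i\in A$ *short* if initially $l_i<\kappa$, and *long* otherwise. Put $y_i=b_i$ for short $i$, and $y_i=al_i+b_i$ for long $i$. A *round* presents each $j\in A$ once, with $\mu=a$ if $j$ is short and $\mu=a/l_j$ if $j$ is long. It then replaces $a$ by $(1-\eta/(4R^2))a$. With $K=2/\kappa$, we show that each round starts with
$$b_k\le2Ka\quad(\text{all }k),\qquad y_i\ge\kappa a\quad(i\in A). \tag{7}$$
This holds initially. Assume for now that no column has moved by more than $\kappa/2$. For small $s_0$, every input then has $\mu\le Ka\le1$ and $\mu l_j\le a$.

*The upper bound.* A neuron with $b_k>Ka$ fires. A firing neuron has new bias
$$(1-\eta)b_k+\eta\mu(\mathbf 1_{k=j}-g_{kj})\le(1-\eta)b_k+\eta Ka .$$
So after a round $b_k\le(2-\eta)Ka$, which gives the first part of (7) for the new $a$. In particular all errors are at most $Ca$ in size, and each step moves the columns by at most $C\eta a^2$.

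*The lower bound.* Suppose $y_i>0$. On its own input, neuron $i$ fires and $\varepsilon_i\le y_i-a/R$. On another input, $\varepsilon_i\le y_i$ if $i$ is long, and $\varepsilon_i\le y_i+2\kappa a$ if $i$ is short. For long $i$, the change of $l_i$ costs at most $C\eta a^3\le2\eta\kappa a$.

Thus each step replaces $y_i$ by at least $(1-\eta)y_i-2\eta\kappa a$, with an additional $\eta a/R$ on its own input. So $y_i$ stays positive during the round, and ends at no less than
$$(1-c\eta)\Big(\kappa a+\frac{\eta a}R\Big)-2c\eta\kappa a\ \ge\ \kappa a+\frac{\eta a}{4R}.$$
Lowering $a$ costs at most $\eta a/(4R)$. This proves (7).

Summing over all rounds, the columns move by at most $Cs_0^2$. For small $s_0$, this justifies our assumption and keeps $W$ away from zero. By (7), any limit point has $b\le0$, and $b_i=0$ for $i\in A$. Every $i\in A$ is live throughout, so Lemma D.3(1) applies to those whose column vanishes in the limit. ∎

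## Appendix F. Reaching the dead network

We now prove Theorem C.2. Take $s_0$ from Lemma E.2, and then $\eta_0\le1/(8cR^2)$ from Lemma E.1. Let $\Lambda$ be an invariant set that meets $\{N\ge2r+\delta\}$.

For a bias vector $b\le0$, write $Z=\{i:b_i=0\}$ and
$$\mathcal X_b=\overline{\{W:(W,b)\in\Lambda,\ W_i\ne0\text{ for all }i\in Z\}}.$$
This set has two properties.

**(P1)** *If $(W,b)\in\Lambda$ and $0<l_i<1$ for some $i\in Z$, then $W\in\mathcal X_b$.* By Lemma D.3(2) and (3), we may set the blank columns equal to $-tW_i$ one at a time. Then let $t\to0$.

**(P2)** *$\mathcal X_b$ is preserved by stretching, by shrinking, and by regrowing any zero column indexed by $Z$.* For the first two moves, apply them to the approximating matrices. For the third, the neuron is spare by Lemma D.3(1), and the result lies in $\mathcal X_b$ by (P1).

The next lemma uses one neuron to cancel another column.

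**Lemma F.1.** *Let $W\in\mathcal X_b$, $q\in Z$ and $j\ne q$. Suppose that*
$$0\ne W_j\in-\operatorname{cone}(W_k:k\ne j,q),\qquad W_q=tW_j\quad\text{with }0\le t\le\tfrac12 .$$
*Then, within $\mathcal X_b$, we may replace $(W_q,W_j)$ by $(0,yW_j)$ for some arbitrarily small $y>0$, and hence also for $y=0$.*

*Proof.* Write $(x,y)$ for the matrix whose two columns in question are $(xW_j,yW_j)$. Suppose $(x_0,y_0)\in\mathcal X_b$ with $0<x_0\le y_0/2$. Consider the compact region
$$0\le x\le x_0,\qquad y\le y_0,\qquad y-x\ge y_0/2 ,$$
in which $y\ge2x$. Where $x>0$, shrinking with $i=q$ gives $\dot x=-y+4\eta gx$ and $\dot y=-x$. This lowers $x$ and $y$ without lowering $y-x$, so it stays in the region. Hence a point of $\mathcal X_b$ in the region with least $y$ has $x=0$ and $y_0/2\le y<y_0$.

From $(0,y)$ with $y>0$ we may regrow $q$ to $(x,y)$, for small $x>0$. So the closed set $\{y\ge0:(0,y)\in\mathcal X_b\}$ has positive elements but no least positive element. Its positive elements therefore accumulate at zero. ∎

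In particular, **two zero columns $p,q\in Z$ let us erase any other column $W_j$**: regrow $W_p=-tW_j$, apply Lemma F.1, and let $t\to0$.

**Step 1: some $\mathcal X_b$ with $|Z|>2r$ is nonempty.** Take the point given by Lemmas E.1 and E.2, and its set $A$ of more than $2r$ neurons. By (P1), it suffices to produce $i\in A$ with $0<l_i<1$. If some $i\in A$ is spare, regrow it, using $W\ne0$.

Otherwise we may assume $l_i\ge1$ on $A$. Minimize $\sum_{i\in A}l_i^2$ over the points of $\Lambda$ with this bias vector and with $l_i\ge\frac12$ on $A$. By Rankin's bound, two of these columns have positive inner product. Shrinking them would lower the sum, so the minimizer must have some $l_i=\frac12$.

**Step 2: $\mathcal X_b$ contains a matrix with exactly one nonzero column, indexed by $Z$.** Choose $W\in\mathcal X_b$ for which $Y=\{i\in Z:W_i\ne0\}$ is nonempty and as small as possible. Suppose $|Y|\ge2$.

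Among matrices in $\mathcal X_b$ with this $Y$, the lengths indexed by $Y$ are bounded away from zero. If one tended to zero, we could stretch another to length at least $1$ and pass to a limit with a smaller nonempty $Y$. So these matrices form a compact set, and we may assume that $W$ minimizes $\sum_{i\in Y}l_i^2$ on it.

No shrinking is then possible, so the columns indexed by $Y$ have pairwise nonpositive inner products. By Rankin's bound $|Y|\le2r$, so some $q\in Z$ has $W_q=0$. If there are two such indices, we erase a column of $Y$, which contradicts minimality.

Otherwise $|Y|=2r>r$, and there is a nontrivial relation $\sum_{k\in Y}\alpha_kW_k=0$. Put
$$u=\sum_k(\alpha_k)_+W_k=\sum_k(-\alpha_k)_+W_k .$$
Taking the inner product of the two expressions gives $\|u\|^2\le0$. So there is a nontrivial relation with nonnegative coefficients, and some $W_j$ with $j\in Y$ lies in minus the cone of the others. Lemma F.1 erases it, again a contradiction.

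Thus $Y=\{j\}$. Since $|Z|\ge3$, there are two zero columns $p,q\in Z$. We use them to erase every column outside $Z$.

**Step 3: all neurons can be killed.** Regrow $W_p$ to a small negative multiple of $W_j$. Then regrow $W_q$ to a small positive multiple of $W_j$. Present $(q,\sigma)$ with $\sigma$ small, and clear.

Only $q$ and $j$ fire. The three nonzero columns move slightly along their common line, and $b_j$ becomes negative. All other biases are as before. By (P1), Lemma F.1 applies with the new bias vector. It returns $W_q$ to zero and gives $0<l_j^2<-b_j$.

Repeat this with the roles of $j$ and $p$ exchanged, regrowing $W_q$ along $W_p$. Now $j$ and $p$ are dead, their columns are nonzero and point in opposite directions, and all other columns vanish.

Finally, regrow every column $m$ with $b_m=0$ to $tW_j$, where $0<t<\eta$, and present $(j,1)$. Each such $m$ ends with
$$b_m=-\eta t\,l_j^2,\qquad l_m^2\le t^2l_j^2,$$
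where $l_j$ is the length before this step. So $m$ is dead. The column $W_j$ gets shorter, and neuron $p$ is unaffected. Every remaining neuron has a zero column and a negative bias. We have reached a point of $\Lambda\cap\mathcal D$, which proves Theorem C.2. ∎

## Appendix G. Stability of the cross-polytope

We prove Theorem 5.2 in the notation of Appendix A. While $D(w)$ is small, the neurons $i>2r$ never fire and their biases are constant. Let $w^*$ be the nearest cross-polytope with those biases, and let $z^*$ be its preactivations.

On input $(j,\mu)$ we have $z_i^*\le0$ for $i\ne j$, and $z_j^*=\mu$ if $j\le2r$. Hence $\varepsilon_i(z_i-z_i^*)\ge\varepsilon_i^2$ for all $i$. Since $z$ is quadratic in $w$ and $\|\varepsilon\|=O(D^{1/2})$,
$$\langle\nabla\ell,w-w^*\rangle\ge\|\varepsilon\|^2-CD^{3/2},\qquad\|\nabla\ell\|^2\le C\|\varepsilon\|^2 .$$
By Lemma A.1,
$$3c\,\mathbb E\|\varepsilon\|^2=\sum_{i\le2r}Q_i+O(D^{3/2})\asymp D .$$
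So for small $\eta$ there are $\gamma,D_0>0$ such that, for any batch size,
$$\mathbb E\big[D(w_{t+1})\mid w_t\big]\le(1-\gamma\eta)\,D(w_t)\qquad\text{whenever }D(w_t)\le D_0 .$$

By the maximal inequality for the stopped supermartingale, $D$ ever exceeds $D_0$ with probability at most $D(w_0)/D_0$. On the complementary event, $D(w_t)\to0$ exponentially fast almost surely. The steps have size $O(D^{1/2})$ and are therefore summable, so $w_t$ converges to a cross-polytope. ∎
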